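\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newenvironment{Remark}{\refstepcounter{Theorem}\par\medskip\noindent{\it Remark \theTheorem.}}{\hfill$\Box$\par\medskip}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\V}{\mathcal V}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dto}{\stackrel{\mathcal D}{\rightarrow}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}\Large\bf
Conditional central limit theorems for\\
stationary explosive autoregressions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

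\centerline{\it Abstract}\bigskip

We study whether the central limit theorems for the stationary solution of a purely explosive autoregression of order $d$ survive conditioning on the initial value. Fix any nondegenerate centered noise distribution with finite variance. For all parameters $\theta$ outside a set of Hausdorff dimension at most $d-1$, the sample mean and the least squares estimator are conditionally asymptotically normal if and only if the entropy of the noise exceeds $\log|\theta_d|$. The bound $d-1$ is sharp. For every $\theta$ and Poisson noise of sufficiently small intensity, the initial value predicts a nonvanishing fraction of the variance of the sample mean.

\section{Introduction}

Let $(Z_n)_{n\ge1}$ be independent copies of a centered real random variable with variance $\sigma^2\in(0,\infty)$. Our object is the recursion
\begin{equation}\label{AR}
Y_n=\theta_1Y_{n-1}+\cdots+\theta_dY_{n-d}+Z_n\,,\quad n\ge1\,.
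\end{equation}
For $U_n=(Y_n,\ldots,Y_{n-d+1})^T$ it reads $U_n=BU_{n-1}+Z_ne_1$, where the companion matrix $B=B(\theta)$ has first row $\theta^T$, ones on the subdiagonal and zeros elsewhere. The unit vector $e_1$ is cyclic for $B$. Throughout, $\theta$ belongs to the open set $\Theta_{pe}\subset\RR^d$ on which all eigenvalues of $B$ have modulus greater than one, so that
\[
\chi:=\log|\theta_d|=\log|\det B|>0\,.
\]
We work with the unique stationary solution
\begin{equation}\label{U}
U_n=-\sum_{j=1}^\infty B^{-j}e_1Z_{n+j}\,,\quad n\ge0\,.
\end{equation}

Put $\Gamma=E(U_0U_0^T)$, which is positive definite, and $\theta^\ast=\theta_d^{-1}(-\theta_{d-1},\ldots,-\theta_1,1)^T$. Let $\widehat\theta_n=(\sum_{k=1}^nU_{k-1}U_{k-1}^T)^{-1}\sum_{k=1}^nU_{k-1}Y_k$ be the least squares estimator (zero if the matrix is singular). H\"ausler and Luschgy (\cite{HL}, Propositions 2.4, 3.2 and 3.3) proved
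\begin{align}
\frac1{\sqrt n}\sum_{k=1}^nY_k&\dto N\Big(0,\sigma^2\big(1-\textstyle\sum_{i=1}^d\theta_i\big)^{-2}\Big)\,,\label{mean}\\
\frac1{\sqrt n}\sum_{k=1}^ng(U_k)Z_k&\dto N\big(0,\sigma^2E(g(U_0)g(U_0)^T)\big)\,,\label{mart}\\
\sqrt n\,(\widehat\theta_n-\theta^\ast)&\dto N\big(0,\sigma^2\theta_d^{-2}\Gamma^{-1}\big)\,,\label{lse}
\end{align}
where $g$ is any vector-valued Borel map such that $g(U_0)$ is square-integrable. They also showed that \eqref{mean} is mixing. It therefore persists under conditioning on any fixed event of positive probability.

We ask whether one can go further and condition on the observed initial value itself. Let $\mu$ be the distribution of $U_0$ and $P_x$ the conditional distribution of $(Z_n)_{n\ge1}$ given $U_0=x$. By \eqref{U}, the initial value involves all future noise variables. How much it reveals about them turns out to depend on the Shannon entropy $H$ of $Z_1$, where $H:=\infty$ if $Z_1$ is not discrete.

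Call a subset of $\RR^d$ \textit{thin} if its Hausdorff dimension is at most $d-1$. Our main result (Theorem~\ref{main}) is the following dichotomy, valid for every noise distribution and all $\theta$ outside a thin set which may depend on that distribution. If
\begin{equation}\label{threshold}
H>\log|\theta_d|\,,
\end{equation}
then \eqref{mean} and \eqref{lse} hold under $P_x$ for $\mu$-almost every $x$, and \eqref{mart} holds conditionally on $U_0$ in the $L^1$ sense. If \eqref{threshold} fails, then $U_0$ determines the whole trajectory.

For centered Poisson noise we also prove a lower bound without exceptional parameters (Theorem~\ref{lower}). If $H<\chi$, or if $2$ is an eigenvalue of $B$, then the fraction of the variance of $Y_1+\cdots+Y_n$ explained by $U_0$ stays bounded away from zero as $n\to\infty$. The second case shows that the exceptional set in the dichotomy can have dimension exactly $d-1$.

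\begin{Remark}
Let $P(Z_1=\pm1)=1/2$. Then \eqref{threshold} means $|\theta_d|<2$, and the other coefficients play no role. For $d=2$, using the description of $\Theta_{pe}$ in \cite{HL}, Remark 1.1, we obtain conditional asymptotic normality for Lebesgue almost every $\theta$ in the bounded region
\[
\{1+|\theta_1|<\theta_2<2\}\cup\{-2<\theta_2<-1,\ \theta_2<1-|\theta_1|\}\,.
\]
For almost every $\theta$ in the rest of $\Theta_{pe}$ the trajectory is a function of $U_0$.
\end{Remark}

The deterministic character of this example for $d=1$ and $\theta_1=2$ is classical; see \cite{Andrews} and \cite{Rosenblatt} for its relation to mixing and prediction. General conditional central limit theorems are contained in \cite{DM}, \cite{DL} and \cite{CM}. They assume bounds on the conditional expectations of the partial sums, which are precisely what is in question here. We are not aware of an earlier criterion of the type \eqref{threshold} for such theorems.

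For finitely supported noise, $\mu$ is a homogeneous self-affine measure, and we draw on the theory of such measures. For $d=1$ their dimension was determined by Hochman \cite{Hochman} under exponential separation, and recently without separation in \cite{KK} and \cite{OpenAI}. For diagonal matrices see \cite{ZFeng} and \cite{Rapaport}. Absolute continuity for typical parameters was obtained by Shmerkin \cite{Shmerkin} on the line, and in \cite{SS} and \cite{Sol2} for self-similar measures in higher dimension. For $d=1$ and finitely supported noise, the deterministic half of our dichotomy follows from \cite{Hochman} and \cite{FH}. However, absolute continuity of $\mu$ does not imply a conditional central limit theorem: in the deterministic example above, $\mu$ is a uniform distribution.

In Section~\ref{S2} we show that, under \eqref{threshold} and outside a thin set, $U_0$ keeps a density after any fixed number of sufficiently sparse residue classes of noise variables is removed. In Section~\ref{S3} this is turned into conditional limit theorems by a moment argument. Section~\ref{S4} contains the lower bound and the sharpness of the dimension estimate.

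\section{Features of the initial value}\label{S2}

For $R\subset\NN$ let $Z_R=(Z_j)_{j\in R}$ and $U_0^R=-\sum_{j\in R}B^{-j}e_1Z_j$. We are interested in the following condition.
\begin{itemize}
\item[(D)] For every $\ell\in\NN$ there is $m>\ell$ such that $U_0^{\NN\setminus R}$ has a Lebesgue density whenever $R$ is a union of at most $\ell$ residue classes modulo $m$.
\end{itemize}

\begin{Proposition}\label{features}
For every noise distribution there is a thin set $\mathcal N$ such that the following holds for $\theta\in\Theta_{pe}\setminus\mathcal N$.

{\rm(a)} If $H\le\chi$, then every $Z_j$ is almost surely a Borel function of $U_0$.

{\rm(b)} If $H>\chi$, then {\rm(D)} is satisfied.
\end{Proposition}

The proof needs four lemmas and some information theory, for which we refer to \cite{PW}. We write $h$ for differential entropy, $I$ for mutual information, $D(\cdot\|\cdot)$ for relative entropy and $f^t=f(\cdot-t)$. The letters $G,G'$ denote standard normal vectors independent of everything else. Constants $c,C>0$ may change from line to line.

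Let $V,V'$ be independent and square-integrable, and let $f$ be the density of $V+G$. Then
\begin{equation}\label{gauss}
h(V+V'+G)-h(V+G)=I(V';V+V'+G)\le\tfrac12E|V'-EV'|^2\,.
\end{equation}
By data processing, the left-hand side does not increase when a further independent summand is added to $V$. We refer to this as \textit{submodularity} (cf.\ \cite{KV}). Moreover,
\begin{equation}\label{golden}
I(V';V+V'+G)\le E\,D(f^{V'}\|f)\,,
\end{equation}
and comparison with the case $V=0$ gives
\begin{equation}\label{shift}
\|f^t-f\|_1\le|t|\,,\qquad D(f^t\|f)\le\tfrac12|t|^2\,,\qquad\int\Big(\frac{f^t}f-1\Big)^2f\le e^{|t|^2}-1\,.
\end{equation}

The first two lemmas are stated in a general setting. Let $A$ be an invertible linear map of a Euclidean space $\V$ with $a:=\|A^{-1}\|<1$, and put $\chi_A=\log|\det A|$. (For $A=B^m$ we equip $\RR^d$ with a Euclidean norm in which $\|B^{-1}\|<1$.) Let $(\omega_i,\xi_i)_{i\in\ZZ}$ be i.i.d., where $\xi_i\in\V$ is square-integrable and $\omega_i$ is side information with values in a standard Borel space. Set $\omega=(\omega_i)_{i\in\ZZ}$ and
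\[
\Xi_n=\sum_{i<n}A^i\xi_i\,,\qquad X_n=\sum_{0\le i<n}A^i\xi_i\,,\qquad h_n=h(\Xi_n+G\,|\,\omega)\,.
\]
Up to a shift of $\omega$, the vector $\Xi_n$ is distributed as $A^n\Xi_0$. Hence
\begin{equation}\label{scaling}
h(\Xi_n+A^kG\,|\,\omega)=k\chi_A+h_{n-k}\,,\qquad h_n-h_{n-1}=I(\xi_{-1};\Xi_0+A^{-n}G\,|\,\omega)\,.
\end{equation}
Since $a<1$, the vector $A^{k+1}G$ is distributed as the sum of $A^kG$ and an independent normal vector. So $h_n-h_{n-1}$ increases to a limit $\eta=\lim h_n/n$, and $\eta\le\chi_A$ because $h(\Xi_0+A^{-n}G\,|\,\omega)\le C$. If $\omega$ is constant, data processing and the lower semicontinuity of $I$ under weak convergence yield
\begin{equation}\label{eta}
\lim_{n\to\infty}\frac1n\,h(\Xi_n+G)=I(\xi_{-1};\Xi_0)\,,
\end{equation}
which is the projection entropy of \cite{FH}.

We call the system \textit{$b$-separated} if for every $A$-invariant subspace $L\ne\V$ there is $q\in\NN$ with
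\[
\limsup_{n\to\infty}\frac1n\,I\big(X_n;\pi(X_n+A^{-qn}G)\,|\,\omega\big)\ge b\,,
\]
where $\pi$ is the orthogonal projection onto $L^\perp$. This property is inherited by the quotient system on $L^\perp$ given by $\overline A=\pi A$ and $\overline\xi_i=\pi\xi_i$.

\begin{Lemma}\label{entropy}
A $b$-separated system satisfies $\eta\ge\min\{b,\chi_A\}$.
\end{Lemma}

This is a version of Hochman's theorem \cite{Hochman} which allows side information and arbitrary eigenvalues. The proof sums conditional variances over scales, an idea used in \cite{KK}, and proceeds by induction over quotients as in \cite{Rapaport}. Full entropy is derived from asymptotic translation invariance also in \cite{CFMZ}, for Salem parameters.
\medskip

\textit{Proof.} We use induction on $\dim\V$, the case $\V=\{0\}$ being trivial. Let $\rho_n$ be the conditional distribution of $\Xi_n$ and $f_n$ the conditional density of $\Xi_n+G$ given $\omega$. Since $f_{n+1}$ is a convolution of $f_n$ with a probability measure,
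\[
\psi_n(t):=E\|f_n^t-f_n\|_1
\]
decreases to a limit $\psi(t)$. The function $\psi$ is even and subadditive, and $\psi(t)\le|t|$ by \eqref{shift}. So $\psi$ is continuous and $L:=\{\psi=0\}$ is a closed subgroup of $\V$.

For fixed $t$, the functions $u\in L^1(\V)$ with $E\|\rho_n*(u^t-u)\|_1\to0$ form a closed translation invariant subspace. The translates of a normal density span a dense subspace of $L^1(\V)$ by Wiener's theorem. Hence $t\in L$ if and only if this convergence holds for all $u\in L^1(\V)$. As $\rho_{n+1}$ is distributed as the image of $\rho_n$ under $A$, we get $AL=L$. The identity component $L_0$ of $L$ is a linear subspace, it is open in $L$, and $AL_0=L_0$. For $t\in L$ we have $A^{-j}t\to0$, so $t\in L_0$. Thus $L$ is an $A$-invariant linear subspace.
\smallskip

\textit{Case 1.} $L\ne\{0\}$. Let $W$ be independent and uniform on the unit ball of $L$, and fix $s\in\NN$. From $r\log r-r+1\le|r-1|^{3/2}$, the Cauchy-Schwarz inequality and \eqref{shift} we obtain
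\[
E\,D(f_n^t\|f_n)\le\psi_n(t)^{1/2}\big(e^{|t|^2}-1\big)^{1/2}\,.
\]
By \eqref{golden} and dominated convergence, $h(\Xi_n+G+A^sW\,|\,\omega)=h_n+o(1)$ as $n\to\infty$. For $n\ge s$, submodularity gives
\begin{align*}
&h(\Xi_n+G+A^sW+A^sG'\,|\,\omega)-h(\Xi_n+G+A^sW\,|\,\omega)\\
&\qquad\le h(\Xi_s+G+A^sW+A^sG'\,|\,\omega)-h(\Xi_s+G+A^sW\,|\,\omega)\,.
\end{align*}
The first of these four terms is at least $s\chi_A+h_{n-s}$ by \eqref{scaling}. The third equals $s\chi_A+h(\Xi_0+A^{-s}G+W+G'\,|\,\omega)\le s\chi_A+C$, with $C$ independent of $s$. Letting $n\to\infty$ we find
\[
s\eta\ge h(\Xi_s+G+A^sW\,|\,\omega)-C\,.
\]
We apply the chain rule to the components in $L^\perp$ and $L$, and condition the latter also on $(\Xi_s,G)$. This bounds the right-hand side from below by $\overline h_s+s\chi_{A|L}-C$, where bars refer to the quotient system. Now $s\to\infty$ and the induction hypothesis yield
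\[
\eta\ge\chi_{A|L}+\min\{b,\chi_{\overline A}\}\ge\min\{b,\chi_A\}\,.
\]

\textit{Case 2.} $L=\{0\}$. Choose $q$ for this subspace and put $N=qn$ and $X=\Xi_{N+n}-\Xi_N$. For $0\le k\le N$ let
\[
O_k=\Xi_N+X+A^kG\,,\qquad\Phi_k=I(X;O_k\,|\,\omega)\,,\qquad\Psi_k=I(X;X+A^kG\,|\,\omega)\,.
\]
Then $\limsup\Psi_0/n\ge b$ and $\Psi_N\le h_n-h(G)=n\eta+o(n)$. So $\eta\ge b$ will follow from
\begin{equation}\label{goal}
\Psi_0-\Psi_N=o(n)\,.
\end{equation}
By \eqref{scaling}, $\Phi_k=h_{N+n-k}-h_{N-k}$. This is nonincreasing in $k$, and
\begin{equation}\label{Phi}
\Phi_0-\Phi_N\le n\eta-(h_n-h_0)=o(n)\,.
\end{equation}

For $k<N$ let $T_k=X+A^{k+1}G'$, let $X'$ be a conditionally independent copy of $X$ given $(T_k,\omega)$, and put $\Delta_k=A^{-k}(X-X')$. Both $A^{-k}(T_k-X)$ and $A^{-k}(T_k-X')$ are distributed as $AG$, so $E|\Delta_k|^4\le C$. The chain rule and \eqref{gauss} give
\begin{equation}\label{Psi}
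\Psi_k-\Psi_{k+1}\le I(X;X+A^kG\,|\,T_k,\omega)\le\tfrac14E|\Delta_k|^2\,.
\end{equation}

Next let $k+s\le N$ and realize $O_{k+s}$ as $O_k$ plus an independent normal vector. Given $(X,\omega)$, the vector $T_k$ is independent of $(O_k,O_{k+s})$. Therefore
\begin{align*}
\Phi_k-\Phi_{k+s}&=I(X,T_k;O_k\,|\,O_{k+s},\omega)\ge I(X;O_k\,|\,T_k,O_{k+s},\omega)\\
&=I(X;O_k\,|\,T_k,\omega)-I(X;O_{k+s}\,|\,T_k,\omega)\,.
\end{align*}
The last term is at most $\frac14E|A^{-s}\Delta_k|^2\le Ca^{2s}$ by \eqref{gauss}. To bound the other one, let $f$ be the conditional density of $A^{-k}\Xi_N+G$ given $\omega$. It is distributed as $f_{N-k}$. It depends only on $(\omega_i)_{i<N}$ and is thus independent of $\Delta_k$. Given $(X,T_k,\omega)$, the vector $A^{-k}O_k$ has density $f^{A^{-k}X}$. Pinsker's inequality and the triangle inequality therefore show
\[
I(X;O_k\,|\,T_k,\omega)\ge\tfrac18\big(E\|f^{A^{-k}X}-f^{A^{-k}X'}\|_1\big)^2\ge\tfrac18\big(E\psi(\Delta_k)\big)^2\,.
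\]
Summation over $k$ yields
\[
\sum_{k=0}^{N-s}\big(E\psi(\Delta_k)\big)^2\le8s(\Phi_0-\Phi_N)+CNa^{2s}\,.
\]
Using \eqref{Phi} and letting first $n$ and then $s$ tend to infinity, we get $\sum_{k<N}E\psi(\Delta_k)=o(n)$. Since $\psi$ is continuous and vanishes only at $0$, for every $\varepsilon>0$ there is $C_\varepsilon$ with $|t|^2\le\varepsilon+\varepsilon|t|^4+C_\varepsilon\psi(t)$ for all $t$. Hence $\sum_{k<N}E|\Delta_k|^2=o(n)$, and \eqref{Psi} implies \eqref{goal}.\eop

The next lemma follows Shmerkin's method \cite{Shmerkin} of convolving a measure of full dimension with one having power Fourier decay. The variance estimate in its proof is an argument of Eberhard and Varj\'u \cite{EV}.

\begin{Lemma}\label{density}
Assume that $\eta=\chi_A$ and that, given $\omega_0$, the vector $\xi_0$ takes at most $M$ values, where $M$ is a constant. Let $V$ be square-integrable and independent of $(\omega_i,\xi_i)_{i\in\ZZ}$, with $|Ee^{i\langle u,V\rangle}|\le C|u|^{-\gamma}$ for some $\gamma\in(0,1]$. Then $\Xi_0+V$ has a density.
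\end{Lemma}

\textit{Proof.} Let $p$ be the conditional density of $X_n+G$ given $\omega$, and $F=-\log p(X_n+G)$. This is a square-integrable function of the independent variables $G$ and $(\omega_i,\xi_i)$, $0\le i<n$. Define $F_i$ in the same way with the summand $A^i\xi_i$ omitted. Then $F_i$ does not depend on $(\omega_i,\xi_i)$. By Bayes' formula, $F-F_i=\log\alpha-\log\beta$, where $\alpha$ and $\beta$ are the conditional probabilities of the realized value of $\xi_i$ given $(X_n+G,\omega)$ and given $\omega$, respectively. As $y\log^2y\le1$ on $[0,1]$, we have $E(F-F_i)^2\le2M$.

By the Gaussian Poincar\'e inequality, the expected variance of $F$ with respect to $G$ is at most $E|\nabla\log p(X_n+G)|^2$. This is at most $\dim\V$, because $-\nabla\log p(X_n+G)=E(G\,|\,X_n+G,\omega)$. The Efron-Stein inequality now gives $\Var F\le Cn$. Furthermore, $EF=h_n+O(1)=n\chi_A+o(n)$ by \eqref{gauss}. Hence, for fixed $\varepsilon>0$,
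\[
P(F<n\chi_A-\varepsilon n)\le C/n\,.
\]
In other words, the conditional density of $A^{-n}(X_n+G)$ has expected mass at most $C/n$ on the set where it exceeds $e^{\varepsilon n}$. Convolution with a probability measure does not increase $\int(\,\cdot-e^{\varepsilon n})^+$. Adding $A^{-n}\Xi_0$ and shifting $\omega$, we see that the conditional density $q_n$ of $\Xi_0+A^{-n}G$ satisfies
\begin{equation}\label{excess}
E\int(q_n-e^{\varepsilon n})^+\le C/n\,.
\end{equation}

Let $\nu$ be the distribution of $V$. We have $q_n=q_{2n}*\beta_n$, where $\beta_n$ is a centered normal distribution with covariance at most $a^{2n}$ times the identity. Distinguishing whether $|u|\le a^{-n/2}$ or not, we obtain
\[
\sup_u|\widehat\nu(u)|\,|1-\widehat\beta_n(u)|\le Ca^{\gamma n/2}\,.
\]
Write $q_{2n}=\min\{q_{2n},e^{2\varepsilon n}\}+(q_{2n}-e^{2\varepsilon n})^+$. The first part has $L^2$-norm at most $e^{\varepsilon n}$. On the ball of radius $n$ we use the Cauchy-Schwarz inequality and Plancherel's theorem for this part and \eqref{excess} for the other. Outside the ball we use Chebyshev's inequality. The result is
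\[
E\|q_n*\nu-q_{2n}*\nu\|_1\le Cn^{\dim\V/2}e^{\varepsilon n}a^{\gamma n/2}+C/n+C/n^2\,.
\]
For small $\varepsilon$ this is summable along $n=2^j$. So, almost surely, $q_{2^j}*\nu$ converges in $L^1(\V)$. Its weak limit is the conditional distribution of $\Xi_0+V$ given $\omega$, which therefore has a density. Integration over $\omega$ completes the proof.\eop

We return to the autoregression. To cover all noise distributions, we write the law of $Z_1$ as a mixture of finitely supported laws; compare the disintegration in \cite{SSS}. For every real $b<H$ there are $M\in\NN$ and a random probability measure $Q$ with mean $P^{Z_1}$ such that
\begin{equation}\label{split}
\begin{gathered}
\text{the expected entropy of $Q$ exceeds $b$, and $Q$ is supported}\\
\text{on at most $M$ points with mutual distances in $[1/M,M]$}\,.
\end{gathered}
\end{equation}
If $Z_1$ is discrete, take a large finite set $S$. Let $Q=P(Z_1\in\cdot\,|\,Z_1\in S)$ if $Z_1\in S$, and $Q=\delta_{Z_1}$ otherwise. If $P^{Z_1}$ has an atomless part of mass $c>0$, choose $k$ disjoint compact intervals, each carrying mass $c/(2k)$ of this part. With probability $c/2$, draw one point from each of the $k$ normalized restrictions and let $Q$ be uniform on these points. Otherwise let $Q$ be a point mass drawn from the normalized remainder of $P^{Z_1}$. The expected entropy $(c/2)\log k$ exceeds $b$ for large $k$.

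On an enlarged probability space we may assume that $(Q_j,Z_j)_{j\in\ZZ}$ is i.i.d., that $Q_j$ is distributed as $Q$, and that $Z_j$ has conditional distribution $Q_j$ given $Q_j$. Let $\Omega_n(q,\theta)$ be the event that
\[
\Big|\sum_{j=0}^{n-1}(z_j-z_j')\lambda^j\Big|\le e^{-qn}
\]
for some eigenvalue $\lambda$ of $B(\theta)$ and some $z\ne z'$ in $\prod_{j=0}^{n-1}\operatorname{supp}Q_{-j}$.

By a \textit{slab of width} $w$ we mean the $w$-neighborhood of a hyperplane in $\RR^d$. For $w\le1$, its intersection with a fixed compact set is covered by $Cw^{1-d}$ balls of radius $w$.

\begin{Lemma}\label{separation}
Let $Q$ satisfy \eqref{split}. For every $\theta\in\Theta_{pe}$ outside a thin set there is $q\in\NN$ with $P(\Omega_n(q,\theta))\to0$.
\end{Lemma}

\textit{Proof.} The parameters for which no such $q$ exists form a Borel set. Suppose that it is not thin. By Frostman's lemma (\cite{Mattila}, Theorem 8.8) it has a compact subset $K$ carrying a probability measure $\nu$ which gives mass at most $Cw^{d-1+s}$ to balls of radius $w$, for some $s>0$. Slabs of width $w$ then have mass at most $Cw^s$. Choose $r<r_1<1$ such that $|1/\lambda|\le r$ for all eigenvalues $\lambda$ belonging to parameters in $K$.

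Fix the $Q_j$ and $z\ne z'$. After factoring out the leading term of $\sum(z_j-z_j')\lambda^j$, we see that its modulus is at least $|p(1/\lambda)|/M$, where $p$ is a polynomial with $p(0)=1$ and coefficients bounded by $M^2$. By Jensen's formula, $p$ has at most $k=k(M,r_1)$ zeros $y_i$ in the disc $\{|y|<r_1\}$. Let $\beta$ be the corresponding Blaschke product for this disc. On the disc, $p/\beta$ has no zeros and is bounded by $C$, and its modulus at $0$ is at least one. Harnack's inequality for $\log C-\log|p/\beta|$ gives
\[
|p(y)|\ge c\,|\beta(y)|\ge c\prod_i\frac{|y-y_i|}2\quad\text{for }|y|\le r\,.
\]
Thus the eigenvalues with $|\sum(z_j-z_j')\lambda^j|\le e^{-qn}$ lie in $k$ discs of radius $w=Ce^{-qn/k}$.

Fix a point $\lambda_0$ in one of these discs. If $\theta\in K$ and $B(\theta)$ has an eigenvalue in that disc, then $|\operatorname{Re}(\lambda_0^d-\theta_1\lambda_0^{d-1}-\cdots-\theta_d)|\le Cw$. So $\theta$ lies in a slab of width $Cw$. There are at most $M^{2n}$ pairs $(z,z')$, and Fubini's theorem yields
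\[
\int P(\Omega_n(q,\theta))\,\nu(d\theta)\le CM^{2n}e^{-sqn/k}\,.
\]
For large $q$ this is summable. Hence $P(\Omega_n(q,\theta))\to0$ for $\nu$-almost every $\theta\in K$, a contradiction.\eop

The last lemma rests on the Erd\H os-Kahane counting argument. For real eigenvalues, finitely supported noise and Lebesgue almost every parameter it is due to Solomyak \cite{Sol1}.

\begin{Lemma}\label{decay}
For every $\theta\in\Theta_{pe}$ outside a thin set and every $m\in\NN$, the eigenvalues of $B^m$ are simple, and for every residue class $R$ modulo $m$ there are $C$ and $\gamma\in(0,1]$ with $|Ee^{i\langle u,U_0^R\rangle}|\le C|u|^{-\gamma}$.
\end{Lemma}

\textit{Proof.} In this proof $|\cdot|$ is the maximum norm. By a $\theta$-sequence we mean a real sequence $(x_k)_{k\in\ZZ}$ with $x_k=\sum_{i=1}^d\theta_ix_{k-i}$. Its states $s_k=(x_k,\ldots,x_{k-d+1})^T$ satisfy $s_k=Bs_{k-1}$. We first show that for $\theta$ outside a thin set there are $c,C>0$ such that all nonzero $\theta$-sequences satisfy
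\begin{equation}\label{EK}
\sum_{k\le0}\dist(x_k,\ZZ)^2\ge c\log|s_0|-C\,.
\end{equation}

It suffices to consider $\theta$ in a compact set $K\subset\Theta_{pe}$. Choose $r>1$ and $c_0>1$ such that $\|B\|\le c_0$ and $\|B^{-j}\|\le c_0r^{-j}$ for all $j\ge0$ and $\theta\in K$. For $\theta,\theta'\in K$, the difference $y$ of a $\theta$-sequence and a $\theta'$-sequence satisfies the recursion given by the product of the two characteristic polynomials. Hence
\begin{equation}\label{difference}
|y_k|\le c_1\max_{1\le i\le2d}|y_{k-i}|
\end{equation}
with $c_1=c_1(K)$. Call $k$ \textit{bad} if $\dist(x_k,\ZZ)>1/(4c_1+4)$. Let $K_n(\delta)$ be the set of $\theta\in K$ admitting a $\theta$-sequence with $1\le|s_0|\le c_0$ and at most $\delta n$ bad indices in $\{1,\ldots,n\}$.

Let $l_k$ be an integer nearest to $x_k$. We count the possible vectors $(l_1,\ldots,l_n)$ for a given set of bad indices. There are at most $C$ choices for the first $2d$ entries. By \eqref{difference}, given the preceding entries there are at most $2c_1+3$ choices for $l_k$, and only one if none of $k-2d,\ldots,k$ is bad. Summing over the sets of bad indices, we get at most $Ce^{\alpha(\delta)n}$ vectors, where $\alpha(\delta)\to0$ as $\delta\to0$.

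For large $n$, each vector confines $\theta$ to a slab of width $Cr^{-n}$, because $|l_n-\sum_i\theta_il_{n-i}|\le C$ and $|(l_{n-1},\ldots,l_{n-d})|\ge r^{n-1}/c_0-1$. So $\limsup_nK_n(\delta)$ has dimension at most $d-1+\alpha(\delta)/\log r$, and the intersection of these sets over $\delta>0$ is thin. For $\theta$ outside it there is $\delta>0$ with $\theta\notin K_n(\delta)$ for all large $n$. Given a $\theta$-sequence with large $|s_0|$, let $n$ be the least positive integer with $|s_{-n}|\le c_0$. Then $|s_{-n}|\ge1$ and $n\ge\log|s_0|/\log c_0-1$. Thus more than $\delta n$ indices in $(-n,0]$ are bad, which proves \eqref{EK}.

Now let $\theta^{(m)}\in\Theta_{pe}$ be the parameter whose companion matrix has the same characteristic polynomial as $B(\theta)^m$. The map $\theta\mapsto\theta^{(m)}$ is polynomial. Its Jacobian determinant and the discriminant of that characteristic polynomial are polynomials in $\theta$. Neither vanishes when $B$ has distinct positive eigenvalues, so their zero sets are thin. Elsewhere the map is a local diffeomorphism. Consequently, outside a thin set and for all $m$, the eigenvalues of $B^m$ are simple and \eqref{EK} holds for $\theta^{(m)}$.

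Let $R=\{j,j+m,\ldots\}$ and $x_k=\langle u,B^{mk-j}e_1\rangle$. This is a $\theta^{(m)}$-sequence by the Cayley-Hamilton theorem. Since $B$ is a polynomial in $B^m$, the vector $e_1$ is cyclic for $B^m$, so that $|s_0|\ge c|u|$. With $\widetilde Z=(Z_1-Z_2)/2\pi$ we have
\[
|Ee^{i\langle u,U_0^R\rangle}|^2=\prod_{k\le0}E\cos(2\pi x_k\widetilde Z)\le\exp\Big(-8E\sum_{k\le0}\dist(x_k\widetilde Z,\ZZ)^2\Big)\,.
\]
It remains to apply \eqref{EK} to $(x_k\widetilde Z)_k$ on an event $\{|\widetilde Z|\ge\varepsilon\}$ of positive probability, $\varepsilon>0$.\eop

\textit{Proof of Proposition~\ref{features}.} For each rational $b<H$ fix $Q$ as in \eqref{split}. Let $\mathcal N$ be the union of the countably many thin sets from Lemmas~\ref{separation} and~\ref{decay}, and let $\theta\notin\mathcal N$. For such $b$, $m\in\NN$ and $J\subset\{0,\ldots,m-1\}$ consider the system
\[
A=B^m\,,\qquad\omega_i=(Q_{-im-r})_{0\le r<m}\,,\qquad\xi_i=-\sum_{r\in J}B^re_1Z_{-im-r}\,.
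\]
Then $\Xi_0=U_0^S$, where $S$ consists of all $j\in\NN$ such that $-j$ is congruent to an element of $J$.

This system is $|J|b$-separated. Indeed, let $L\ne\RR^d$ be $A$-invariant. Some complex left eigenvector $v$ of $A$ vanishes on $L$. As the eigenvalues of $A$ are simple, $vB=\lambda v$ for an eigenvalue $\lambda$ of $B$. Moreover, $ve_1\ne0$ since $e_1$ is cyclic, and $|\pi x|\ge c|vx|$ for all $x$. So outside $\Omega_{mn}(q,\theta)$, different values of the $n|J|$ noise variables occurring in $X_n$ lead to values of $\pi X_n$ at distance at least $ce^{-qmn}$. Choose $q'\in\NN$ with $a^{q'}<e^{-qm}$. Then these noise variables can be recovered from $\omega$ and $\pi(X_n+A^{-q'n}G)$ with error probability tending to zero. By Fano's inequality, the conditional mutual information is at least $n|J|b-o(n)$. Thus Lemma~\ref{entropy} gives
\begin{equation}\label{etabound}
\eta\ge\min\{|J|b,m\chi\}\,.
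\end{equation}

(a) Take $m=1$ and $J=\{0\}$. Since $h(\Xi_n+G)\ge h_n$, we get $I(Z_1;U_0)\ge b$ from \eqref{eta} and \eqref{etabound}. Letting $b\uparrow H<\infty$ shows that $Z_1$ has conditional entropy zero given $U_0$. So $Z_1$, and with it $U_1$, is a function of $U_0$. The assertion follows by stationarity and induction.

(b) Choose $b\in(\chi,H)$ and then $m$ with $(m-\ell-1)b\ge m\chi$. Given $R$, split $\NN\setminus R$ into one residue class $R_0$ and the union $S$ of the remaining classes. The corresponding $J$ has at least $m-\ell-1$ elements, so $\eta=\chi_A$ by \eqref{etabound}. By Lemma~\ref{decay} we may apply Lemma~\ref{density} with $V=U_0^{R_0}$. Hence $U_0^{\NN\setminus R}=\Xi_0+V$ has a density.\eop

\section{Conditional central limit theorems via residue classes}\label{S3}

\begin{Theorem}\label{main}
For every centered noise distribution with $0<\sigma^2<\infty$ there is a set $\mathcal N$ of Hausdorff dimension at most $d-1$ such that the following holds for $\theta\in\Theta_{pe}\setminus\mathcal N$.
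\smallskip

{\rm(a)} If $H\le\log|\theta_d|$, then $P_x$ is a point mass for $\mu$-almost every $x$. In particular, neither \eqref{mean} nor \eqref{lse} holds under $P_x$.
\smallskip

{\rm(b)} If $H>\log|\theta_d|$, then for $\mu$-almost every $x$ the statements \eqref{mean} and \eqref{lse}, and \eqref{mart} for every affine $g$, hold under $P_x$. Moreover, if $g$ is any Borel map with $g(U_0)$ square-integrable and $\nu_g$ is the limit distribution in \eqref{mart}, then
\begin{equation}\label{L1}
E\Big(F\Big(\frac1{\sqrt n}\sum_{k=1}^ng(U_k)Z_k\Big)\,\Big|\,U_0\Big)\to\int F\,d\nu_g\quad\text{in }L^1(P)
\end{equation}
for every bounded Lipschitz function $F$.
\end{Theorem}

Mixing convergence passes to absolutely continuous measures, but $P_x$ is singular with respect to the law of the noise. Under (D), however, $P_x$ is absolutely continuous on any $\ell$ residue classes at a time. This identifies as many moments of a limit distribution as we wish, as the following lemma shows.

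\begin{Lemma}\label{moments}
Assume {\rm(D)}. Then for $\mu$-almost every $x$ the following holds under $P_x$.

{\rm(i)} The sequence $(U_n)_{n\ge0}$ is tight.

{\rm(ii)} Let $\varphi:\RR^\NN\to\RR$ be either a Borel function of finitely many coordinates with $E\varphi(Z_1,Z_2,\ldots)^2<\infty$, or of the form $\varphi(z)=c_0+\sum_{i\ge1}c_iz_i$ with $\sum|c_i|<\infty$. Then
\[
T_n:=\frac1{\sqrt n}\sum_{k=1}^nZ_k\,\varphi(Z_{k+1},Z_{k+2},\ldots)\dto N\big(0,\sigma^2E\varphi(Z_1,Z_2,\ldots)^2\big)\,.
\]
\end{Lemma}

\textit{Proof.} For each $\ell$ fix $m$ as in (D). Let $R$ be a union of at most $\ell$ classes modulo $m$, and let $f$ be the density of $U_0^{\NN\setminus R}$. Given $Z_R$, the vector $U_0$ has density $f(\cdot-U_0^R)$. By Bayes' formula,
\begin{equation}\label{ac}
P_x^{Z_R}\ll P^{Z_R}
\end{equation}
for $\mu$-almost every $x$. We fix $x$ such that \eqref{ac} holds for all of the countably many pairs $(\ell,R)$.

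(i) Take $\ell=1$ and split the series \eqref{U} according to the class of $n+j$. Each of the $m$ parts is bounded in $L^2(P)$, hence tight under $P_x$ by \eqref{ac}.

(ii) Split $T_n=\sum_\alpha T_n^\alpha$ into finitely many parts according to the class of $k$ modulo $m$. For $\varphi$ of the second type, split further according to the class of $i$, treating $c_0$ separately. Each part depends on the noise variables in at most $w$ classes, where $w$ depends on $\varphi$ but not on $m$. (For the second type, $w=2$.)

Every linear combination of the parts has the form $n^{-1/2}\sum_{k=1}^nZ_k\varphi_k(Z_{k+1},\ldots)$ with square-integrable $\varphi_k$ and $\varphi_{k+m}=\varphi_k$. The summands are reverse martingale differences with finitely many different distributions, so the conditional Lindeberg condition holds. Their averaged conditional variances converge to a constant by the ergodic theorem. By the central limit theorem for such sequences (\cite{HL}, Theorem 3.1), $(T_n^\alpha)_\alpha$ converges in distribution under $P$ to a centered normal vector $(N^\alpha)_\alpha$. The sum $\sum_\alpha N^\alpha$ has the distribution stated in (ii).

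This convergence is mixing. Indeed, for fixed $j$, omitting the summands with $k\le j$ is asymptotically negligible and makes the vector independent of $Z_1,\ldots,Z_j$. Hence the same limit is obtained under every probability measure which has a density with respect to the law of the noise.

Now let $p\in\NN$, and let $m$ belong to $\ell=wp$. Any $p$ of the parts are functions of a single $Z_R$ satisfying \eqref{ac}. So under $P_x$ they converge jointly to the corresponding components of $(N^\alpha)_\alpha$. In particular, $(T_n^\alpha)_\alpha$ and $T_n$ are tight under $P_x$.

Let $\nu$ be the limit distribution of $T_n$ under $P_x$ along some subsequence. Along a further subsequence, $(T_n^\alpha)_\alpha$ converges in distribution to a vector $(T^\alpha)_\alpha$. Any $p$ of its components have the same joint law as the corresponding $N^\alpha$. Therefore
\[
\int y^p\,\nu(dy)=\sum_{\alpha_1,\ldots,\alpha_p}E(T^{\alpha_1}\cdots T^{\alpha_p})=E\Big(\sum_\alpha N^\alpha\Big)^p\,.
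\]
Neither $\nu$ nor the law of $\sum_\alpha N^\alpha$ depends on $m$, so this holds for every $p$. A normal distribution is determined by its moments, and (ii) follows.\eop

\textit{Proof of Theorem~\ref{main}.} Take $\mathcal N$ from Proposition~\ref{features}. Then (a) is immediate, and (D) holds in the situation of (b). Lemma~\ref{moments}\,(ii) and the Cram\'er-Wold device give \eqref{mart} under $P_x$ for affine $g$. By \eqref{AR},
\begin{equation}\label{telescope}
\Big(1-\sum_{i=1}^d\theta_i\Big)\sum_{k=1}^nY_k-\sum_{k=1}^nZ_k\quad\text{is a fixed linear function of }U_n-U_0\,.
\end{equation}
So \eqref{mean} under $P_x$ follows from the case $g=1$ and Lemma~\ref{moments}\,(i).

For \eqref{lse} we use the reduction to \eqref{mart} found in \cite{HL}. With $a_0=1$ and $a_i=-\theta_i$ we have
\[
Z_k=\sum_{i=0}^da_iY_{k-i}\,,\qquad Y_k-U_{k-1}^T\theta^\ast=-\frac1{\theta_d}\sum_{i=0}^da_iY_{k-d+i}\,.
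\]
For $1\le j\le d$, the sums $\sum_kY_{k-j}Y_{k-d+i}$ and $\sum_kY_{k-i}Y_{k-d+j}$ differ only by a shift of the summation index. Hence
\[
\sum_{k=1}^nU_{k-1}(Y_k-U_{k-1}^T\theta^\ast)=\sum_{k=1}^ng_0(U_k)Z_k+R_n\,,\qquad g_0(y)=-\theta_d^{-1}(y_d,\ldots,y_1)^T\,.
\]
Here $R_n$ is a linear combination, with fixed coefficients, of boundedly many products $Y_iY_j$ whose indices lie within $2d$ of $0$ or of $n$. It is tight under $P_x$ by Lemma~\ref{moments}\,(i). Since $\Gamma$ is a symmetric Toeplitz matrix, $E(g_0(U_0)g_0(U_0)^T)=\theta_d^{-2}\Gamma$. Finally, $n^{-1}\sum_{k=1}^nU_{k-1}U_{k-1}^T\to\Gamma$ holds $P$-almost surely by ergodicity, hence $P_x$-almost surely for $\mu$-almost every $x$. Slutsky's theorem gives \eqref{lse} under $P_x$.

For general $g$ write $g(U_0)=\varphi(Z_1,Z_2,\ldots)$, and let $\varphi_j$ be its conditional expectation given $Z_1,\ldots,Z_j$. The analogue of \eqref{L1} for $\varphi_j$ follows from Lemma~\ref{moments}\,(ii), the Cram\'er-Wold device and dominated convergence. By orthogonality, replacing $\varphi$ by $\varphi_j$ changes the normalized sum by $\sigma\|\varphi-\varphi_j\|_2$ in $L^2(P)$, for every $n$. This tends to zero as $j\to\infty$, and the limiting covariance matrices converge. Thus \eqref{L1} holds.\eop

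\section{A lower bound via Poisson noise}\label{S4}

In this section $Z_j=N_j-\tau$, where the $N_j$ are independent Poisson variables with mean $\tau>0$. Their entropy $H=H(\tau)$ tends to $0$ as $\tau\to0$ and to $\infty$ as $\tau\to\infty$. Put $\eta(\tau)=I(Z_1;U_0)$ and
\[
\kappa_n=\frac{\Var E(Y_1+\cdots+Y_n\,|\,U_0)}{\Var(Y_1+\cdots+Y_n)}\,.
\]
If \eqref{mean} holds conditionally on $U_0$, even in the weak sense of \eqref{L1}, then $\kappa_n\to0$. To see this, let $F$ be a symmetric truncation of the identity. The squares of the normalized sums are uniformly integrable, by \eqref{mean} and convergence of the variances, so the truncation error is uniformly small in $L^2(P)$.

\begin{Theorem}\label{lower}
For every $d$, every $\theta\in\Theta_{pe}$ and centered Poisson noise of intensity $\tau>0$,
\begin{equation}\label{kappa}
\liminf_{n\to\infty}\kappa_n\ge\tau\,\sup_{t>0}\Big(\frac{\eta(\tau+t)-\eta(\tau)}t\Big)^2\,.
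\end{equation}
We have $\liminf\kappa_n>0$, so that \eqref{mean} fails conditionally on $U_0$, in each of the following cases:

{\rm(a)} $\eta(\tau)<\log|\theta_d|$, which holds in particular if $H(\tau)<\log|\theta_d|$;

{\rm(b)} $2$ is an eigenvalue of $B$, and $\tau$ is arbitrary.
\end{Theorem}

As a predictor of the partial sum we use the logarithmic density of a slightly blurred initial value. Its variance is $O(n)$, as in \cite{EV}, while its covariance with the partial sum is governed by the growth of $\eta$. Covariances of a similar kind are used for a different purpose in \cite{CFMZ}.
\medskip

\textit{Proof.} Fix $n$ and put $S_n=Z_1+\cdots+Z_n$, $v_k=B^{n-k}e_1$ and
\[
V=G-B^nU_0=G+\sum_{k\ge1}v_kZ_k\,.
\]
By \eqref{eta}, $h(V)/n\to\eta(\tau)$. In particular $\eta$ is nondecreasing, since raising the intensity adds an independent summand to $V$. Let $f$ be the density of $V$ and
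\[
F=-\log f(V)\,,\qquad r_k=\frac{f(V-v_k)}{f(V)}\,,\qquad\delta_k=D(f^{v_k}\|f)=E(r_k\log r_k)\,.
\]
By Jensen's inequality $-\log f$ grows at most quadratically, so $F$ is square-integrable. Let $D_kF=\log f(V)-\log f(V+v_k)$ be the change of $F$ when $N_k$ is increased by one. The Mecke equation and the Poincar\'e inequality for Poisson variables (\cite{LP}, Theorems 4.1 and 18.7) give
\[
E(N_k\,|\,V)=\tau r_k\,,\qquad E(FZ_k)=\tau E(D_kF)\,,\qquad E\Var(F\,|\,G)\le\tau\sum_{k\ge1}E(D_kF)^2\,.
\]
A change of variables shows $E(D_kF)=\delta_k$ and $E(D_kF)^2=E(r_k\log^2r_k)$. We have $r\log^2r\le(r-1)^2$. Moreover, $E(r_k-1)^2$ is at most $\Var(N_k)/\tau^2=1/\tau$, and at most $e^{|v_k|^2}-1$ by \eqref{shift}. Using the first bound for $k\le n$ and the second for $k>n$, we obtain $E\Var(F\,|\,G)\le n+C$.

Since $F$ is a function of $(U_0,G)$ and $G$ is independent of the noise,
\begin{equation}\label{CS}
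\tau\sum_{k=1}^n\delta_k=E\big((F-E(F\,|\,G))\,E(S_n\,|\,U_0)\big)\le\big((n+C)\Var E(S_n\,|\,U_0)\big)^{1/2}\,.
\end{equation}

We next bound the left-hand side from below. Let $V'=V+\sum_{k=1}^nv_kN_k'$ with independent Poisson variables $N_k'$ of mean $t$. Write each $N_k'$ as a sum of $j$ independent copies of a Poisson variable $N$ of mean $t/j$. By submodularity, \eqref{golden} and \eqref{shift},
\begin{align*}
h(V')-h(V)&\le j\sum_{k=1}^n\big(h(V+v_kN)-h(V)\big)\\
&\le j\sum_{k=1}^n\Big(\frac tj\,\delta_k+\frac12|v_k|^2E(N^21_{\{N\ge2\}})\Big)\,.
\end{align*}
Letting $j\to\infty$ yields $h(V')-h(V)\le t\sum_{k=1}^n\delta_k$. Raising the intensity also for $k>n$ adds at most $\frac t2\sum_{k>n}|v_k|^2\le C$ to the entropy, by \eqref{gauss}. Hence
\[
\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\delta_k\ge\frac{\eta(\tau+t)-\eta(\tau)}t\,.
\]
Together with \eqref{CS}, $\Var S_n=n\tau$ and \eqref{telescope}, this proves \eqref{kappa}.
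\smallskip

(a) As $\tau\to\infty$, the pair $\tau^{-1/2}(Z_1,U_0)$ converges in distribution to the corresponding pair for standard normal noise. For that noise $U_0$ is nondegenerate normal and $I(Z_1;U_0)=h(U_0)-h(B^{-1}U_1)=\chi$. By lower semicontinuity, $\liminf_{\tau\to\infty}\eta(\tau)\ge\chi$. So the supremum in \eqref{kappa} is positive if $\eta(\tau)<\chi$. Clearly $\eta(\tau)\le H(\tau)$.
\smallskip

(b) Let $v$ be a real left eigenvector of $B$ for the eigenvalue $2$. Then $ve_1\ne0$ and $vU_0=-(ve_1)\sum_j2^{-j}Z_j$. Thus $U_0$ determines the initial value of the model with $d=1$ and $\theta_1=2$, and $\Var E(S_n\,|\,U_0)$ is at least as large as in that model. By (a) and \eqref{telescope} it suffices to show $\eta(\tau)<\log2$ there.

Let $W=\sum_{j\ge1}2^{-j}N_j$. Since $2W-N_1$ is distributed as $W$, the binary digits of the fractional part of $W$ form a stationary sequence. They are not independent fair digits, because
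\[
Ee^{2\pi iW}=\exp\Big(\tau\sum_{j\ge1}\big(e^{2\pi i2^{-j}}-1\big)\Big)\ne0\,.
\]
So their entropy rate $\beta$ is less than $\log2$. The Shannon entropy of $\lfloor2^nW\rfloor$ is $n\beta+o(n)$. Conditioning on $\lfloor2^nW\rfloor$ and using \eqref{gauss}, we get
\[
h(2^nW+G)-h(G)=I(W;2^nW+G)\le n\beta+o(n)\,.
\]
Therefore $\eta(\tau)\le\beta<\log2$.\eop

It follows that the dimension bound in Theorem~\ref{main} cannot be lowered.

\begin{Corollary}\label{sharp}
For centered Poisson noise with $H(\tau)>\log2$, the set of all $\theta\in\Theta_{pe}$ for which $H(\tau)>\log|\theta_d|$ but \eqref{mean} fails conditionally on $U_0$ is nonempty and has Hausdorff dimension exactly $d-1$.
\end{Corollary}

\textit{Proof.} The upper bound is part of Theorem~\ref{main}. The parameters for which $2$ is an eigenvalue form a hyperplane. This hyperplane meets the open set $\{\theta\in\Theta_{pe}:\log|\theta_d|<H(\tau)\}$, since the other eigenvalues may be chosen arbitrarily close to the unit circle. Theorem~\ref{lower}\,(b) applies to every point of the intersection.\eop

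\begin{Remark}
At the parameters found in this proof we have $I(Z_1;U_0)\le\chi<H$, so $U_0$ does not determine the trajectory either. They show a third kind of behavior, which is neither of the two in Theorem~\ref{main}. It occurs for arbitrarily large $\tau$, that is, for standardized noise arbitrarily close to the normal law in the weak topology. If instead $Z_1$ has a density, no parameter is exceptional. In that case (D) holds with $m=\ell(d+1)$, because $\NN\setminus R$ then contains $d$ consecutive integers and $e_1$ is cyclic.

Two questions are left open. We do not know whether \eqref{L1} holds almost surely for every square-integrable $g$. Nor do we know whether, for noise other than Poisson, $H<\chi$ rules out the conditional version of \eqref{mean} at every $\theta\in\Theta_{pe}$.
\end{Remark}

\end{document}
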